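# Unit-Vector Extremum Seeking with the Optimal Dimension-Free Reaching-Time Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a rate-limited extremum seeking controller can reach the optimizer of an unknown static map. The map is measured without noise, need not be quadratic, and has its Hessian in a known polytope. From a linear matrix inequality with contraction level $q<1$, we design a unit-vector controller that drives the actual input exactly to the optimizer in finite time, from every initial condition. Its dither has vanishing amplitude and unbounded frequency. Up to arbitrarily small tolerances, the reaching time is at most $\sqrt{\operatorname{artanh}(q)/q}$ times that of a controller that knows the optimizer. For smooth strongly convex maps with condition number $\kappa$, this factor equals $\sqrt{\frac{\kappa+1}{\kappa-1}\cdot\frac{\ln\kappa}{2}}$. For every $\kappa>1$, we prove that no deterministic causal controller guarantees a smaller factor in all dimensions, even if it measures the gradient.

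## I. Introduction

Extremum seeking steers the input of an unknown map to its optimizer using only output measurements [2]. Actuators limit the rate of this input, which has motivated schemes with bounded update rates [3]. Fixed-time [4] and prescribed-time [5] schemes have settling times that do not depend on the initial condition, so they cannot respect such a limit globally.

Unit-vector control (UVC) combines a bounded rate with finite-time convergence, and its gain can be designed through linear matrix inequalities (LMIs) [6], [7]. Silva, Coutinho, Oliveira and Krstić [1] brought this design to extremum seeking for quadratic maps with a polytopic Hessian. Their main theorem bounds the reaching time of an average system, and for the actual system they state convergence to a residual set. A Newton-based variant is given in [8]. The dither-free sliding-mode scheme of [9] reaches a neighborhood of the optimizer in finite time. These works leave open which reaching time is the best possible.

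Under a rate limit, a reaching time is a path length. Gupta, Balakrishnan and Ramdas [10] bound the ratio of gradient-flow length to initial distance by $O(\sqrt{\ln\kappa})$ for quadratic maps, and by $O(\sqrt\kappa)$ for smooth strongly convex maps. Their lower bounds concern gradient flow and gradient descent only. Dimension-dependent bounds are known for steepest descent curves [11] and for chasing nested convex bodies [12].

This paper identifies the exact dimension-free ratio,

$$
c(q)=\sqrt{\frac{\operatorname{artanh}q}{q}}=\sqrt{\frac{\kappa+1}{\kappa-1}\cdot\frac{\ln\kappa}{2}},\qquad q=\frac{\kappa-1}{\kappa+1}. \tag{1}
$$

Theorem 1 gives an LMI, feasible whenever the condition of [1] is, under which a modified UVC law approaches this ratio for the average system. Theorem 2 gives the same guarantee for the actual noise-free loop, with no residual error and an arbitrarily small additional time. Theorem 3, the central result, is a matching lower bound for all deterministic controllers in sufficiently high dimension.

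Several ingredients come from earlier work. The sliding variable uses Halpern's anchoring [13], and telescoping estimates related to (10) below are known for Tikhonov paths [14, Lemma 2.2]. Alternating between probing and moving is standard in sampled-data extremum seeking [15]. The lower bound uses the resisting-oracle idea [16] and smooth convex interpolation [19]. The exact minimax results of [17], [18] count oracle calls, whereas here measurements are free and only motion costs time.

Section II describes the problem and the controller. Section III contains the theorems and a design procedure, Section IV evaluates the bounds, and Section V lists open questions.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, and $(s)_+=\max\{s,0\}$. Matrix inequalities are in the semidefinite order, and $\partial\varphi$ is the convex subdifferential.

## II. Problem Formulation

The measured output is $y(t)=Q(\theta(t))$, where $Q\in C^1(\mathbb R^n)$ is unknown. For a compact convex set $\mathcal H$ of symmetric matrices, we write $Q\in\mathcal Q(\mathcal H)$ if, for all $\theta_1,\theta_2$,

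$$
\nabla Q(\theta_1)-\nabla Q(\theta_2)=H(\theta_1-\theta_2)\quad\text{for some }H\in\mathcal H. \tag{2}
$$

This class contains every $C^2$ map whose Hessian stays in $\mathcal H$, including the quadratic maps of [1]. For design we take $\mathcal H=\operatorname{co}\{H_1,\dots,H_N\}$. Under the conditions below, $Q$ has a unique stationary point $\theta^*$, and we put $Q^*=Q(\theta^*)$.

A UVC law with nonsingular gain $K$ confines the velocity to an ellipsoid. We impose this limit on the whole input, dither included:

$$
\|K^{-1}\dot\theta(t)\|\le1\ \text{ a.e.},\qquad\theta(0)=\theta_0. \tag{3}
$$

The reaching time $T_r$ is the least time after which $\theta\equiv\theta^*$. If $\theta^*$ were known, its minimum under (3) would be

$$
R=\|K^{-1}(\theta_0-\theta^*)\|.
$$

### A. Control Law

The equations in [1] normalize the instantaneous signal $\hat G=M(t)y$, where $M$ is a vector of sines. If $H>0$ and $Q^*>0$, then $y>0$ and $\hat G/\|\hat G\|=M/\|M\|$ almost everywhere. This signal is odd and periodic, so the estimate $\hat\theta$ is periodic and independent of the map. Thus [1, Theorem 2] does not hold for the loop as printed. We therefore average before normalizing.

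Fix a matrix $C$, an integer $m\ge1$ and amplitudes $a_k>0$. Put

$$
\beta_k=\min\{k/m,1\},\qquad \omega_k=\big(n^{3/2}\|K^{-1}\|\,a_k\big)^{-1}.
$$

The input is $\theta=\hat\theta+S$. Cycle $k\ge1$ starts at time $t_{k-1}$ from $\hat\theta=\theta_0+K\hat x_{k-1}$, where $t_0=0$ and $\hat x_0=0$. It has two phases.

*Probing.* For a time $2\pi/\omega_k$, hold $\hat\theta$ constant, apply the dither, and demodulate over this period:

$$
S_i(t)=a_k\sin\big(i\omega_k(t-t_{k-1})\big),\quad i=1,\dots,n,\qquad
\hat G_k=\frac{\omega_k}{\pi a_k^2}\int S(t)y(t)\,dt. \tag{4}
$$

*Reaching.* Set $S=0$ and, until $\sigma=0$, apply

$$
\dot{\hat\theta}=K\frac{\sigma}{\|\sigma\|},\qquad
\sigma=\beta_k(\hat x_{k-1}-C\hat G_k)-K^{-1}(\hat\theta-\theta_0). \tag{5}
$$

Since $\dot\sigma=-\sigma/\|\sigma\|$, this phase ends at $\hat x_k=\beta_k(\hat x_{k-1}-C\hat G_k)$ and lasts $\|\hat x_k-\hat x_{k-1}\|$.

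The dither vanishes at both ends of each probing phase, and the choice of $\omega_k$ enforces (3). If $t_k\to t_\infty<\infty$, the input is held at its limit for $t\ge t_\infty$.

### B. Average System

In the average system, $\hat G_k$ is replaced by the true gradient and probing takes no time. Its switching points and total duration are

$$
x_k=\beta_kF(x_{k-1}),\quad x_0=0,\qquad T_{\rm av}=\sum_{k\ge1}\|x_k-x_{k-1}\|, \tag{6}
$$

where $F(x)=x-C\nabla Q(\theta_0+Kx)$. Our goal is to bound $T_{\rm av}$ and $T_r$ by the smallest possible multiple of $R$.

## III. Main Results

We treat the average system first and the actual loop second. We then prove optimality and formulate the gain selection as an optimization problem.

### A. Controller Design Condition

**Theorem 1.** *Given $q\in(0,1)$, suppose that $P=P^\top>0$ and $Y\in\mathbb R^{n\times n}$ satisfy*

$$
\begin{bmatrix}qP&P-H_iY^\top\\ P-YH_i&qP\end{bmatrix}\ge0,\qquad i=1,\dots,N. \tag{7}
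$$

*Choose $K$ with $KK^\top=P^{-1}$, $C=K^\top Y$, and $m>4/(1-q)^2$. Then every $Q\in\mathcal Q(\mathcal H)$ has a unique stationary point $\theta^*$. From every $\theta_0$, the average system reaches it in time*

$$
T_{\rm av}\le c_mR,\qquad c_m=c(q)\left(1-\frac{4}{m(1-q)^2}\right)^{-1/2}. \tag{8}
$$

*Proof.* Since $K^\top PK=I$, congruence of (7) with $\operatorname{diag}(K,K)$ and convexity of the norm give

$$
\|I-CHK\|\le q\qquad\text{for all }H\in\mathcal H. \tag{9}
$$

Hence $C$ is nonsingular and, by (2), $F$ is a $q$-contraction. Its unique fixed point $x^*$ corresponds to the unique stationary point $\theta^*=\theta_0+Kx^*$, and $\|x^*\|=R$.

Let $d_k=\|x_k-x_{k-1}\|$ and $z_k=F(x_{k-1})$, with $z_0=z_1$ and $\beta_0=0$. Then $x_k=\beta_kz_k$. For $1\le k\le m$, expanding both sides shows that

$$
d_k^2=\tfrac1m\big(\beta_k\|z_k\|^2-\beta_{k-1}\|z_{k-1}\|^2\big)+\beta_k\beta_{k-1}\|z_k-z_{k-1}\|^2. \tag{10}
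$$

Sum (10) over $k$ and use $\|z_{k+1}-z_k\|\le qd_k$. This yields $A^2+B^2\le\|x_m\|^2$, where $A,B\ge0$ are defined by

$$
A^2=m\sum_{k=1}^{m-1}(1-q^2\beta_k\beta_{k+1})d_k^2,\qquad B^2=md_m^2 .
$$

We have $\beta_k\beta_{k+1}\le((k+\frac12)/m)^2$, and $s\mapsto(1-q^2s^2)^{-1}$ is increasing and convex on $[0,1]$. The midpoint inequality therefore gives

$$
\frac1m\sum_{k=1}^{m-1}\frac1{1-q^2\beta_k\beta_{k+1}}\le\int_0^1\frac{ds}{1-q^2s^2}=c(q)^2 .
$$

By Cauchy–Schwarz, $\sum_{k<m}d_k\le c(q)A$.

For $k\ge m$, (6) is the Picard iteration, so $x_k\to x^*$ and $d_{k+1}\le qd_k$. With $\gamma=((1-q)\sqrt m)^{-1}<\frac12$, we get $\sum_{k\ge m}d_k\le\gamma B$ and $\|x_m\|\le R+\gamma B$. Another application of Cauchy–Schwarz gives

$$
\sqrt{1-4\gamma^2}\,A+2\gamma B\le\sqrt{A^2+B^2}\le R+\gamma B .
$$

Since $c_m\ge1$, it follows that

$$
T_{\rm av}\le c(q)A+\gamma B\le c_m\big(\sqrt{1-4\gamma^2}\,A+\gamma B\big)\le c_mR .\qquad\blacksquare
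$$

**Remark 1.** The LMI of [1, Theorem 1], read with the negative lower right block that its proof requires, implies $H_iL+L^\top H_i<0$ for some $L$ and all $i$. For any $P>0$, take $Y=-sL^\top$ with $s>0$ small. Then

$$
(P-YH_i)^\top P^{-1}(P-YH_i)=P+s(H_iL+L^\top H_i)+O(s^2)<P,
$$

so (7) holds for some $q<1$. Theorem 1 thus covers every polytope covered by [1], with any nonsingular gain $K$.

### B. Stability Analysis of the Actual Loop

**Theorem 2.** *Assume the conditions of Theorem 1. Let $\bar h=\max_{H\in\mathcal H}\|H\|$, fix $\epsilon>0$, and choose the amplitudes so that*

$$
b\sum_{k\ge1}a_k\le\epsilon,\qquad b=n^{3/2}\left(2\pi\|K^{-1}\|+\frac{2\bar h\|C\|}{1-q}\right).
$$

*Then, for every $Q\in\mathcal Q(\mathcal H)$ and every $\theta_0$, the loop (4)–(5) satisfies (3) and $T_r\le c_mR+\epsilon$. Moreover, for all $t\ge0$,*

$$
\|\theta(t)-\theta^*\|\le\|K\|(c_mR+\epsilon-t)_+,\qquad
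|y(t)-Q^*|\le\tfrac{\bar h}2\|K\|^2(c_mR+\epsilon-t)_+^2. \tag{11}
$$

*Proof.* By (2), $\nabla Q$ is $\bar h$-Lipschitz. During probing, $\|S\|^2\le na_k^2$, so $y$ differs from $Q(\hat\theta)+\nabla Q(\hat\theta)^\top S$ by at most $\bar hna_k^2/2$. Over one period, $S$ has mean zero and $SS^\top$ has mean $a_k^2I/2$. Therefore

$$
\|\hat G_k-\nabla Q(\theta_0+K\hat x_{k-1})\|\le\bar hn^{3/2}a_k .
$$

The errors $e_k=\|\hat x_k-x_k\|$ satisfy $e_0=0$ and

$$
e_k\le qe_{k-1}+\|C\|\bar hn^{3/2}a_k. \tag{12}
$$

Thus $\sum e_k\le\|C\|\bar hn^{3/2}(1-q)^{-1}\sum a_k$, and in particular $\hat x_k\to x^*$. Adding the durations of all phases gives

$$
t_\infty\le\sum_{k\ge1}\Big(\frac{2\pi}{\omega_k}+d_k+e_k+e_{k-1}\Big)\le T_{\rm av}+b\sum_{k\ge1}a_k\le c_mR+\epsilon .
$$

The input is Lipschitz and $\theta(t_k)\to\theta^*$, so $\theta\equiv\theta^*$ on $[t_\infty,\infty)$. Integrating (3) backward from $t_\infty$ gives the first bound in (11). The second follows from $|Q(\theta)-Q^*|\le\frac{\bar h}2\|\theta-\theta^*\|^2$. ∎

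**Remark 2.** Exact convergence uses $\omega_k\to\infty$. One may instead run $k\ge m$ cycles with a constant amplitude $a$, and hence a constant frequency. This takes time at most $c_mR+bka$. By (12) and $\|x_m-x^*\|\le\gamma B\le R$, the remaining error satisfies

$$
\|\hat x_k-x^*\|\le q^{k-m}R+\frac{\|C\|\bar hn^{3/2}a}{1-q}.
$$

### C. Optimality of the Reaching Time

For $\mu>0$ and $\kappa>1$, let

$$
\mathcal H_\kappa=\{H=H^\top:\ \mu I\le K^\top HK\le\kappa\mu I\}.
$$

When $K=I$, the class $\mathcal Q(\mathcal H_\kappa)$ consists of the $\mu$-strongly convex maps with $\kappa\mu$-Lipschitz gradient. The matrix $C=2K^\top/(\mu+\kappa\mu)$ satisfies (9) with $q=(\kappa-1)/(\kappa+1)$. The proofs above use (7) only through (9), so Theorems 1 and 2 apply to this class.

A *seeker* is a deterministic rule that assigns to each $Q\in\mathcal Q(\mathcal H_\kappa)$ a Lipschitz input $\theta_Q$ satisfying (3). It must be causal: if $\tilde Q$ and $Q$ have the same values and gradients on $\theta_Q([0,t])$, then $\theta_{\tilde Q}=\theta_Q$ on $[0,t]$. Its memory, dither and structure are unrestricted. The loop (4)–(5) is a seeker.

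**Theorem 3.** *Let $\kappa>1$, $q=(\kappa-1)/(\kappa+1)$ and $\epsilon>0$. There is $n_0=n_0(\kappa,\epsilon)$ such that, for every $n\ge n_0$ and every seeker, there are maps in $\mathcal Q(\mathcal H_\kappa)$ with arbitrarily large $R$ and*

$$
T_r\ge(c(q)-\epsilon)R .
$$

*Consequently, $c(q)$ is the infimum of the numbers $\Gamma$ such that, in every dimension, some seeker guarantees $T_r\le\Gamma R+\mathrm{const}$ on $\mathcal Q(\mathcal H_\kappa)$.*

The proof revises the map finitely many times without changing anything the seeker has measured. Each revision introduces a direction that the seeker has barely explored.

*Proof.* The last assertion follows from the first and Theorem 2.

For the first, change coordinates and scale $Q$ so that $K=I$, $\theta_0=0$ and $\mu=1-q$. Write $x$ for the input. It suffices to find one such map with $R\ge1-1/\kappa$. Indeed, put $Q_s=s^2Q(\cdot/s)$ for $s>0$. The rule $Q\mapsto x_{Q_s}(s\,\cdot)/s$ is again a seeker, and applying the result to it multiplies $R$ and $T_r$ by $s$.

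**Step 1: A family of maps.** For a closed proper convex function $\varphi$, define

$$
Q_\varphi(x)=\tfrac{1-q}2\|x\|^2+2q\min_z\big\{\varphi(z)+\tfrac12\|x-z\|^2\big\}.
$$

We use the following facts of Moreau [20]. Each $x$ has a unique decomposition $x=p-g$ with $-g\in\partial\varphi(p)$. The minimum above is attained at $z=p$, and it is a $C^1$ function of $x$ with gradient $-g$. Hence

$$
\nabla Q_\varphi(x)=x-q(p+g)=(1-q)(p-\kappa g). \tag{13}
$$

For increments between two points, monotonicity of $\partial\varphi$ gives $\langle\Delta p,\Delta g\rangle\le0$. Therefore

$$
\|\Delta p+\Delta g\|^2\le\|\Delta p\|^2+\|\Delta g\|^2\le\|\Delta x\|^2. \tag{14}
$$

Some symmetric matrix of norm at most one, namely a scaled reflection, thus maps $\Delta x$ to $\Delta p+\Delta g$. By (13), $Q_\varphi\in\mathcal Q(\mathcal H_\kappa)$.

**Step 2: Auxiliary functions.** For $\lambda\in[1,\kappa]$, let $s=2\ln\lambda$ and define, by continuity at $\lambda=1$,

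$$
\nu=\sqrt{\frac{e^s-1}{s}},\qquad \Phi=\frac{s\nu}2,\qquad \cos^2\chi=\frac1s-\frac1{e^s-1},\quad \chi\in[0,\tfrac\pi2].
$$

The functions $\nu$ and $\Phi$ are smooth, and $\nu\ge1$ is increasing. The expression for $\cos^2\chi$ is positive, equals $\frac12$ at $s=0$, and has $s$-derivative $(2\sinh\frac s2)^{-2}-s^{-2}<0$. Hence $\chi$ is increasing, with values in $[\frac\pi4,\frac\pi2)$. Direct calculation gives

$$
\lambda^2\cos^2\chi+\sin^2\chi=\nu^2,\qquad \lambda^2-1=2\nu\Phi,\qquad \lambda\frac{d\Phi}{d\lambda}=\nu+\Phi\sin^2\chi. \tag{15}
$$

Also $\Phi(1)=0$ and $\Phi(\kappa)=(\kappa-1)c(q)$.

Let $\rho=1+\eta=\kappa^{1/J}$, with the integer $J$ so large that

$$
\eta<\tfrac12\cos^2\chi(\kappa)\le\tfrac14 .
$$

Set $\bar T=\Phi(\kappa)$ and assume $n\ge J+2+\bar T\eta^{-3}$.

**Step 3: The induction hypothesis.** At stage $j\in\{0,\dots,J\}$, put $\lambda=\rho^j$ and evaluate $\nu,\Phi,\chi$ at $\lambda$. The stage consists of a closed proper convex $\varphi$, a subspace $V$ of dimension $j+2$, orthonormal vectors $u,w\in V$, a number $r\in[1/\lambda,1]$, and a time $\tau\in[0,\bar T]$. Define

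$$
\bar g=r(u\cos\chi+w\sin\chi),\qquad\bar p=\lambda\bar g. \tag{16}
$$

Let $x(t)=p(t)-g(t)$ be the seeker's response to $Q_\varphi$. Its progress is measured by

$$
U(t)=\max_{0\le\xi\le t}\langle u,p(\xi)-\bar p\rangle_+,\qquad W(t)=\max_{0\le\xi\le t}\langle w,\bar g-g(\xi)\rangle_+ .
$$

These running maxima are Lipschitz, with $0\le\dot U\le\|\dot p\|$ and $0\le\dot W\le\|\dot g\|$ a.e. By (14),

$$
\dot U^2+\dot W^2\le1\quad\text{a.e.} \tag{17}
$$

We maintain four properties, with a constant $C_0$ depending only on $\kappa$:

- **(a)** $-\bar g\in\partial\varphi(\bar p)$.
- **(b)** Whenever $-g\in\partial\varphi(p)$, we have $g\in V$, $\langle u,g-\bar g\rangle\ge0$ and $\langle w,p-\bar p\rangle\le0$.
- **(c)** $\langle u,p(t)-\bar p\rangle\le0$ on $[0,\tau]$, strictly if $j\ge1$.
- **(d)** Either $\tau=\bar T$, or $\tau\ge\Phi r+W(\tau)\sin\chi/\nu-jC_0\eta^2$.

For $j=0$, take any orthonormal $u,w$, their span $V$, $r=1$ and $\tau=0$. Let $\varphi(z)=-\langle\bar g,z\rangle$ if $\langle w,z-\bar p\rangle\le0$, and $\varphi(z)=+\infty$ otherwise. Then $p(0)=g(0)=\bar p=\bar g$, and (a)–(d) hold.

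Now let $j<J$. Primes will denote objects of stage $j+1$.

**Step 4: The end of a stage.** Put

$$
U_0=\eta\lambda r\cos\chi,\qquad W_0=(\eta/\rho)\,r\sin\chi .
$$

Since $U(\tau)=0$ and $U_0>\eta^2$, the inequality

$$
U(t)\le U_0+\lambda\big(W_0-W(t)\big)_+\tan\chi-\eta^2 \tag{18}
$$

is strict at $t=\tau$. Let $\tau'$ be the first time in $[\tau,\bar T]$ at which equality holds, or $\bar T$ if there is none. In both cases (18) holds at $\tau'$.

Write $U=U(\tau')$, $W=W(\tau')$ and $d=(W_0-W)_+$. Define

$$
\begin{aligned}
\bar g'&=\bar g-(W_0-d)w=(r\cos\chi)\,u+\Big(\frac{r\sin\chi}\rho+d\Big)w,\\
\bar p'&=\rho\lambda\bar g'=\bar p+U_0u+\rho\lambda d\,w.
\end{aligned} \tag{19}
$$

Since $0\le d\le W_0$, the norm $r'=\|\bar g'\|$ lies in $[r/\rho,r]$.

By the assumption on $n$, there is a unit vector $e$ orthogonal to $V$ and to all points $x(l\eta^3)$ with integer $0\le l\le\bar T\eta^{-3}$. The rate limit gives $|\langle e,x(t)\rangle|\le\eta^3$ on $[0,\bar T]$. Set $V'=V\oplus\mathbb Re$.

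For $t\in[0,\tau']$, let $\delta p=p(t)-\bar p'$ and $\delta g=g(t)-\bar g'$. From (b), (18) and (19),

$$
\begin{aligned}
&\langle u,\delta p\rangle\le\lambda d\tan\chi-\eta^2, &&\langle w,\delta p\rangle\le-\rho\lambda d, &&|\langle e,\delta p\rangle|\le\eta^3,\\
&\langle u,\delta g\rangle\ge0, &&\langle w,\delta g\rangle\ge-(W-W_0)_+, &&\langle e,\delta g\rangle=0.
\end{aligned} \tag{20}
$$

**Step 5: The new directions.** We construct orthonormal $u',w'\in V'$ such that (16) holds at stage $j+1$ and, on $[0,\tau']$,

$$
\begin{aligned}
&\langle u',\delta p\rangle<0, &&\langle w',\delta p\rangle\le0,\\
&\langle u',\delta g\rangle\ge0, &&\langle w',\delta g\rangle\sin\chi'\ge-(W-W_0)_+\sin\chi.
\end{aligned} \tag{21}
$$

*Case $W\le W_0$.* With $v=\bar g'/r'$, take

$$
u'=v\cos\chi'+e\sin\chi',\qquad w'=v\sin\chi'-e\cos\chi'.
$$

By (19) and (20), $\langle v,\delta g\rangle\ge0$, which gives the second row of (21). Furthermore,

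$$
\langle\bar g',\delta p\rangle\le r\cos\chi\,(\lambda d\tan\chi-\eta^2)-\lambda dr\sin\chi=-\eta^2r\cos\chi .
$$

Thus $\langle v,\delta p\rangle\le-\eta^2\cos\chi$. Since $\sin\chi'\ge\cos\chi'\ge\cos\chi(\kappa)$, both inner products in the first row of (21) are at most $-\eta^2\cos^2\chi(\kappa)+\eta^3<0$.

*Case $W>W_0$.* Here $d=0$. Put $\Lambda=r'\cos\chi'/(r\cos\chi)$. Then $\Lambda\ge\cos\chi(\kappa)/\rho>\eta$, and

$$
1-\Lambda^2\ge1-(r'/r)^2=(1-\rho^{-2})\sin^2\chi\ge\eta/4\ge\eta^2 .
$$

Let $\Lambda_\perp=\sqrt{1-\Lambda^2}\ge\eta$ and $u'=\Lambda u+\Lambda_\perp e$. Since $\langle\bar g',u'\rangle=r'\cos\chi'$, a unit vector $w'\perp u'$ is defined by

$$
r'\sin\chi'\,w'=\bar g'-r'\cos\chi'\,u'=r\Lambda_\perp\cos\chi\,(\Lambda_\perp u-\Lambda e)+\frac{r\sin\chi}\rho\,w .
$$

The first row of (21) follows from (20), because $\Lambda\eta^2>\eta^3$ and $\Lambda_\perp\eta^2\ge\eta^3$. The second row follows from (20) and $r'\ge r/\rho$.

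**Step 6: The new map.** Define the affine functions

$$
\ell_t(z)=\varphi(p(t))-\langle g(t),z-p(t)\rangle\quad(0\le t\le\tau'),\qquad
\bar\ell(z)=\varphi(\bar p)-\langle\bar g',z-\bar p\rangle .
$$

Let $\varphi'$ be their supremum on the half-space $\langle w',z-\bar p'\rangle\le0$, and $+\infty$ elsewhere. This function is closed, proper and convex. By (21), its domain contains every $p(t)$ with $t\le\tau'$.

Each $\ell_t$ is a minorant of $\varphi$. By (a) and (b),

$$
\bar\ell(p(t))=\varphi(\bar p)-\langle\bar g,p(t)-\bar p\rangle+(W_0-d)\langle w,p(t)-\bar p\rangle\le\varphi(p(t)).
$$

Hence $\varphi'(p(t))=\varphi(p(t))$ and $-g(t)\in\partial\varphi'(p(t))$ for $t\le\tau'$. The maps $Q_{\varphi'}$ and $Q_\varphi$ therefore have the same values and gradients on $x([0,\tau'])$. By causality, $x(t)$, $p(t)$ and $g(t)$ are unchanged on $[0,\tau']$. Property (c) at stage $j+1$ now follows from (21).

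Next, $\ell_t(\bar p)\le\varphi(\bar p)$ and (19) imply

$$
\bar\ell(\bar p')-\ell_t(\bar p')\ge\langle\delta g,\bar p'-\bar p\rangle=U_0\langle u,\delta g\rangle+\rho\lambda d\langle w,\delta g\rangle\ge0 .
$$

The last step uses (20) and $d\,(W-W_0)_+=0$. Thus $\bar\ell$ is active at $\bar p'$, which proves (a).

For (b), suppose that $-g\in\partial\varphi'(p)$. Then $p$ lies in the half-space above. Also $g\in V'$, because $\varphi'$ is invariant under translations orthogonal to $V'$. By (21), each defining affine function has slope at most $-\langle u',\bar g'\rangle$ along $u'$. Since $u'\perp w'$,

$$
\varphi'(p)-\langle g,u'\rangle\le\varphi'(p+u')\le\varphi'(p)-\langle\bar g',u'\rangle .
$$

This gives $\langle u',g-\bar g'\rangle\ge0$, so (b) holds.

**Step 7: The elapsed time.** If $\tau'=\bar T$, then (d) holds. Otherwise $\tau<\bar T$, and (18) is an equality at $\tau'$. By (15), $(\lambda\cos\chi,\sin\chi)/\nu$ is a unit vector. Combining (17) on $[\tau,\tau']$ with $U(\tau)=0$ and (d) at stage $j$ gives

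$$
\tau'\ge\Phi r+\frac{\lambda U\cos\chi+W\sin\chi}\nu-jC_0\eta^2. \tag{22}
$$

The $O(\eta^2)$ terms below have constants depending only on $\kappa$, because $0\le d\le W_0\le\eta$ and $1/\kappa\le r\le1$. Substitute (18) and $W=W_0-d+(W-W_0)_+$, and use (15):

$$
\frac{\lambda U\cos\chi+W\sin\chi}\nu=\eta r\nu+2\Phi d\sin\chi+\frac{(W-W_0)_+\sin\chi}\nu+O(\eta^2). \tag{23}
$$

From (19) and (15),

$$
r'=r-\eta r\sin^2\chi+d\sin\chi+O(\eta^2),\qquad
\Phi'=\Phi+\eta(\nu+\Phi\sin^2\chi)+O(\eta^2).
$$

Multiplying these expansions yields

$$
\Phi'r'=\Phi r+\eta r\nu+\Phi d\sin\chi+O(\eta^2). \tag{24}
$$

Finally, (21) and $\nu'\ge\nu$ give

$$
W'(\tau')\sin\chi'/\nu'\le(W-W_0)_+\sin\chi/\nu. \tag{25}
$$

Since $\Phi d\sin\chi\ge0$, relations (22)–(25) prove (d) at stage $j+1$, with $C_0$ the sum of the constants in (23) and (24).

**Step 8: The final map.** At stage $J$ we have $\bar p=\kappa\bar g$. By (a) and (13), the minimizer of $Q_\varphi$ is $\bar p-\bar g$, so $R=(\kappa-1)r\ge1-1/\kappa$. By (c) and uniqueness of the decomposition, the seeker does not visit this point during $[0,\tau]$.

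Since $r\le1$, both alternatives in (d) give

$$
T_r\ge\tau\ge\Phi(\kappa)r-JC_0\eta^2=c(q)R-JC_0\eta^2 .
$$

As $J\to\infty$, we have $J\eta^2\to0$. Choose $J$ with $JC_0\eta^2\le\epsilon(1-1/\kappa)$, and take $n_0=\lceil J+2+\bar T\eta^{-3}\rceil$. ∎

**Remark 3.** For every $\tilde q\in(q,1)$, a sufficiently close polytope containing $\mathcal H_\kappa$ satisfies (7) with level $\tilde q$, and it inherits the lower bound. By continuity of $c$, the constant $c(q)$ in Theorems 1 and 2 cannot be lowered at any $q$.

Smaller ratios are possible for special classes. A quadratic map can be identified from finitely many values near $\theta_0$. In a fixed dimension, gradient flow has a ratio bounded independently of $\kappa$ [11], so Theorem 3 needs a condition on $n$.

### D. Optimization Problem for the Reaching Time

Suppose that $\theta_0-\theta^*\in\operatorname{co}\{v_1,\dots,v_l\}$ and that the actuator requires $\|\dot\theta\|\le\bar u$. For fixed $q$, solve the semidefinite program

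$$
\min_{P,Y,\varrho}\ \varrho\quad\text{subject to (7)},\quad P\ge\bar u^{-2}I,\quad v_j^\top Pv_j\le\varrho,\quad j=1,\dots,l .
$$

Any feasible point gives $\|K\|\le\bar u$ and $R^2\le\varrho$. Theorem 2 then guarantees $T_r\le c_m\sqrt\varrho+\epsilon$ for the actual loop. A line search over $q$ minimizes $c(q)\sqrt\varrho$.

## IV. Numerical Results

The figures in this section are evaluations of the bounds above. The example of [1] has vertices $0.9H_0$ and $1.1H_0$, initial error $[0.5\ \ 2]^\top$, and

$$
H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad K=\begin{bmatrix}-0.2393&0.3589\\0.3589&-1.1965\end{bmatrix}.
$$

For this gain, $R\approx9.341$. Condition (7) holds with $P=(KK^\top)^{-1}$, $Y=PH_0^{-1}$ and $q=0.1$. Taking $m=500$ and $\epsilon=0.04$ gives $9.34\le T_r\le9.45$ for the actual loop.

For the class $\mathcal Q(\mathcal H_\kappa)$, the optimal ratio (1) grows slowly:

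| $\kappa$ | $2$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| $c(q)$ | 1.020 | 1.186 | 1.533 | 2.146 | 2.628 |

## V. Conclusion

Under the LMI (7), an anchored unit-vector law brings the actual input of a noise-free static map exactly to its optimizer in finite time, within a prescribed rate limit. Its guaranteed reaching-time ratio approaches (1). For smooth strongly convex maps with any condition number, this is the smallest dimension-free ratio available to deterministic controllers. The exact ratio in each fixed dimension, randomized controllers, and noisy measurements are not settled here.
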